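\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\xrightarrow{\mathrm{d}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hbb}{\hat{\bm{\beta}}}
\newcommand{\s}{\mathbf{s}}

\title{A short proof of asymptotic normality for generalized linear models with spatial dependence and a functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Kim, Kaiser and Dai that the Godambe quadratic form of the maximum composite likelihood estimator in a spatial generalized functional linear model is asymptotically normal. A smooth, compactly supported function of the standardized squared norm has derivatives bounded independently of the dimension, so Lindeberg's argument for the ordinary central limit theorem applies unchanged. One proof covers the full parameter, the regression coefficients and the spatial dependence parameter, with known or estimated information. Five of the original assumptions are not needed, and the growth conditions on the truncation level are replaced by a single weaker one.
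\end{abstract}

\section{Introduction}

Generalized functional linear models relate a scalar response to a random curve. \citet{MS05} developed inference for them by keeping a growing number of basis coefficients of the curve and proving a normal limit for a quadratic form in the estimation error. \citet{KKD24}, henceforth KKD, carried this theory over to responses that form a Markov random field on a repeatedly observed lattice. Their main result, Theorem~2, is the normal limit for the quadratic form weighted by the Godambe information or by its estimate. It rests on a consistency result, their Theorem~1, and has companions for the regression coefficients and the dependence parameter, their Theorems~3 and~4.

The probabilistic core of such results is a limit theorem for the squared norm of a sum of independent vectors of growing dimension. Earlier work offers three routes to it. \citet{MS05} separate the diagonal terms of the square and check the conditional variance and Lyapunov conditions of a martingale central limit theorem for the rest; martingales are also used by \citet{P88} and \citet{PS18}. \citet{XZW14} and \citet{P15} use the replacement method of \citet{L22}. Their expansion is in the increment of the squared norm, and it leaves mixed moments of the summands and the partial sums to be estimated. Lastly, one may invoke a Berry--Esseen theorem for balls \citep{B03,FK20,NSSU26}, which says more and is considerably harder to prove. KKD's proofs are in a separate supplement that we have not seen. Their moment conditions are modeled on those of the martingale route.

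Our proof is closest to the second route, but expands in the vector itself and uses only test functions $F$ of compact support. The function
\[
x\longmapsto F\bigl((\|x\|^2-q)/\sqrt{2q}\bigr),\qquad x\in\R^q,
\]
then vanishes unless $\|x\|=O(\sqrt q)$, which makes its derivatives bounded uniformly in $q$. The bound on the third derivative gives the Gaussian approximation from the third moment of one summand. The bound on the first derivative disposes of the error made in linearizing the estimator. Thus the square is never expanded, and no martingale, mixed moment or anti-concentration inequality occurs. We also standardize the parameter of interest at the outset. This turns KKD's three limit theorems into one, and avoids inverting either a partitioned matrix or the sample covariance of the scores.

The tools are not new. \citet{P15} mentions expansion in the vector as an alternative to his method, and dimension-free smoothing of balls underlies the bound of \citet{B03}. Our consistency proof is the usual local concavity argument \citep[cf.][]{FP04,W11}. The contribution is to show that these elementary steps yield all four of KKD's theorems, under fewer assumptions. No result from the papers above is used in the proofs.

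Sections~\ref{model} and~\ref{mcle} recall the model and the estimator. Section~\ref{inference} states the results, and Section~\ref{conclusion} comments on their scope. The assumptions are listed in Appendix~\ref{assumptions}, and complete proofs are in Appendix~\ref{proofs}.

\section{Model}\label{model}

Fix sites $\s_1,\dots,\s_n$ with neighborhoods $N_1,\dots,N_n$. Site $\s_i$ carries a response $y(\s_i)$ and a square-integrable random curve $X_i$, whose coefficients in an orthonormal basis are $\varepsilon_j^{(i)}$, $j\ge1$. In KKD's $p$-truncated model, the density of $y(\s_i)$ given the curves and the other responses is
\begin{equation}\label{eq:model}
\begin{split}
f_i&=\exp\{A_i\,y(\s_i)-B(A_i)+C(y(\s_i))\},\\
A_i&=\tau^{-1}(\kappa_i)+\eta\sum_{\s_j\in N_i}\{y(\s_j)-\kappa_j\},
\qquad
g(\kappa_i)=\beta_0+\sum_{j=1}^p\beta_j\varepsilon_j^{(i)}.
\end{split}
\end{equation}
Here $g$ is the link and $\tau^{-1}$ converts a mean into a natural parameter. The unknown is $\bt=(\eta,\bb^\top)^\top\in\R^{p+2}$, where $\eta$ measures spatial dependence and $\bb=(\beta_0,\dots,\beta_p)^\top$.

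\section{Maximum Composite Likelihood Estimation}\label{mcle}

The log composite likelihood of one field is the log pseudo-likelihood of \citet{B75}, namely $l_c(\bt|\bm y)=\sum_{i=1}^n\log f_i$. For $N$ fields, put $l_{c,N}(t)=\sum_{k=1}^N l_c(t|\bm y_k)$. We write $t$ for a generic parameter value and $\bt$ for the true one.

As in KKD, the limit theory concerns the consistent root $\hbt$ of $l_{c,N}'(t)=0$, which is constructed in Theorem~\ref{cons}. This root is a local maximizer, and it is the global one when $l_{c,N}$ is concave.

\section{Asymptotic Inference}\label{inference}

We work in KKD's repeating lattice context. The data are $N$ independent copies $(\bm X_k,\bm y_k)$ from model~\eqref{eq:model}, and $p=p_N\to\infty$ as $N\to\infty$. The score has mean zero at $\bt$, because it is a sum of scores of conditional densities.

\subsection{Notation}

We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Set
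\[
U_k=l_c'(\bt|\bm y_k),\qquad H=-\E\, l_c''(\bt|\bm y_1),\qquad J=\E\, U_1U_1^\top,\qquad G=HJ^{-1}H.
\]
As in KKD, $H$ and $J$ are positive definite. The matrix $G$ is the Godambe information. The sample versions of $H$ and $J$ are
\[
\hat H_N(t)=-\frac1N\sum_{k=1}^N l_c''(t|\bm y_k),\qquad
\hat J_N(t)=\frac1N\sum_{k=1}^N l_c'(t|\bm y_k)\,l_c'(t|\bm y_k)^\top .
\]
We abbreviate $\hat H=\hat H_N(\hbt)$, $\hat J=\hat J_N(\hbt)$ and $\hat G=\hat H\hat J^{-1}\hat H$. The diagonal blocks of $G^{-1}$ belonging to $\eta$ and $\bb$ are $G_{11}^{(-1)}$ and $G_{22}^{(-1)}$. Those of $\hat H^{-1}\hat J\hat H^{-1}$ are $\hat G_{11}^{(-1)}$ and $\hat G_{22}^{(-1)}$. A statistic may be given any value when a root or inverse defining it does not exist; the proofs show that this has probability tending to zero. Finally, let
\[
a_N=\|H^{-1}\|_F^2,\qquad b_N=\lambda_{\min}(H),\qquad
r_N=\frac{\sqrt p}{\sqrt N\,b_N},\qquad \delta_N=\frac{p}{\sqrt N\,b_N},
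\]
and let $\mathcal B_\Delta=\{t:\|t-\bt\|\le\Delta r_N\}$ for $\Delta>0$.

\subsection{Main Results}

The assumptions keep KKD's labels and are stated in Appendix~\ref{assumptions}. We begin with their Theorem~1.

\begin{thm}\label{cons}
Assume (A1)--(A3) and $N^{-1/2}p_Nb_N^{-2}\to0$. Then there is a $\hbt$ that solves $l_{c,N}'(\hbt)=0$ with probability tending to one and satisfies
\[
\|\hbt-\bt\|=O_p\bigl(N^{-1/2}p_N^{1/2}b_N^{-1}\bigr)=o_p(1).
\]
\end{thm}

For the limit distributions, let the parameter of interest be $L\bt$, where $L=L_N$ is a nonrandom $q\times(p+2)$ matrix of rank $q=q_N$. Define
\[
V=LG^{-1}L^\top,\qquad \hat V=L\hat H^{-1}\hat J\hat H^{-1}L^\top,\qquad
\xi_k=V^{-1/2}LH^{-1}U_k .
\]
The $\xi_k$ are independent and identically distributed, with mean zero and covariance $I_q$.

\begin{thm}\label{main}
Assume (A1)--(A4) and
\begin{align}
N^{-1/2}p_N^2\,b_N^{-3}&\to0,\tag{R}\label{R}\\
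N^{-1}q\,\E\|\xi_1\|^4&\to0.\tag{M}\label{M}
\end{align}
\begin{enumerate}
\item[(i)] If $q\to\infty$, then
\[
\frac{N(\hbt-\bt)^\top L^\top V^{-1}L(\hbt-\bt)-q}{\sqrt{2q}}\cond\normal(0,1).
\]
\item[(ii)] If $q=1$, then $\sqrt N\,V^{-1/2}L(\hbt-\bt)\cond\normal(0,1)$.
\end{enumerate}
If (G1) also holds, both statements are true with $\hat V$ in place of $V$.
\end{thm}

Each of KKD's three limit theorems assumes
\begin{equation}\label{KKDrate}
N^{-1/2}p_Na_Nb_N^{-2}\to0 .
\end{equation}
Under (A1) and (A4) this implies \eqref{R}, as shown in Appendix~\ref{corproofs}. Their main theorem is then the case $L=I_{p+2}$.

\begin{cor}\label{cortheta}
Assume (A1)--(A4), (A6), and either \eqref{KKDrate} or \eqref{R}. Then
\[
\frac{N(\hbt-\bt)^\top G(\hbt-\bt)-(p_N+2)}{\sqrt{2(p_N+2)}}\cond\normal(0,1).
\]
If (G1) also holds, $G$ may be replaced by $\hat G$.
\end{cor}

\begin{rem}
Theorem~2 of KKD has the same two conclusions. It assumes in addition (A5), (A7) and $N^{-1/3}p_N\to0$, and for $\hat G$ also $N^{-1}p_N^7b_N^{-6}\|J^{-1}\|_F^4\to0$. To compare growth rates, let $b_N\asymp p_N^{-(1+\gamma)}$ and $p_N\asymp N^\rho$. Then \eqref{R} means $\rho<1/(6\gamma+10)$, whether or not $G$ is estimated. The sufficient ranges in KKD's Remark~2 are $\rho<1/(8\gamma+12)$ for $G$ and $\rho<1/(10\gamma+19)$ for $\hat G$. In both papers (A6) is a separate requirement.
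\end{rem}

Two other choices of $L$ give the results for the separate parameters.

\begin{cor}\label{corparts}
Assume (A1)--(A4), and either \eqref{KKDrate} or \eqref{R}. Under (B1),
\[
\frac{N(\hbb-\bb)^\top (G_{22}^{(-1)})^{-1}(\hbb-\bb)-(p_N+1)}{\sqrt{2(p_N+1)}}\cond\normal(0,1).
\]
Under (E1),
\[
\sqrt N\,(G_{11}^{(-1)})^{-1/2}(\hat\eta-\eta)\cond\normal(0,1).
\]
If (G1) also holds, the blocks may be replaced by $\hat G_{22}^{(-1)}$ and $\hat G_{11}^{(-1)}$, respectively.
\end{cor}

These are KKD's Theorems~3 and~4, without (A5), (B2), (B3), (G2) or any of their growth conditions other than \eqref{KKDrate}.

\section{Concluding Remarks}\label{conclusion}

Two conditions drive the limit theory. Condition \eqref{R} makes the inverse sample Hessian accurate to order $o_p(1/p)$. Condition \eqref{M} gives both the Gaussian approximation and the accuracy of the sample covariance of the $\xi_k$.

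The form of model~\eqref{eq:model} enters only through the smoothness of $l_c$ and the identity $\E U_1=0$, so the proof applies to other composite likelihoods with independent replicates. Like the theorems it reproves, it takes the truncated model to be correct. It does not address truncation bias or a single expanding lattice.

\appendix

\section{Assumptions}\label{assumptions}

Conditions involving $\Delta$ are imposed for every fixed $\Delta>0$, and $l_c$ is twice continuously differentiable on $\mathcal B_\Delta$. Bracketed subscripts denote entries. Consistency uses
\begin{gather}
\max_j\sup_{t\in\mathcal B_\Delta}\E\,|l'_{c,[j]}(t|\bm y_1)|^2=O(1),\tag{A1}\\
\sup_{t\in\mathcal B_\Delta}\frac1N\sum_{k=1}^N\|l_c''(t|\bm y_k)-l_c''(\bt|\bm y_k)\|_F=O_p(\delta_N),\tag{A2}\\
\max_{j,j'}\E\,|l''_{c,[j,j']}(\bt|\bm y_1)|^2=O(1).\tag{A3}
\end{gather}
The limit distributions also use
\begin{equation}
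\tr G=O(1).\tag{A4}
\end{equation}

There is one fourth moment condition for each of $\bt$, $\bb$ and $\eta$. Let $e_1$ be the first coordinate vector of $\R^{p+2}$, let $L_\beta=[\,0\;\;I_{p+1}]$, and put $Z=H^{-1}L_\beta^\top(G_{22}^{(-1)})^{-1}L_\beta H^{-1}$. The conditions are
\begin{gather}
\E\,(U_1^\top J^{-1}U_1)^2=o(Np^{-2}),\tag{A6}\\
\E\,(U_1^\top ZU_1)^2=o(Np^{-2}),\tag{B1}\\
\E\,(e_1^\top H^{-1}U_1)^4=o\bigl(N(G_{11}^{(-1)})^2\bigr).\tag{E1}
\end{gather}
KKD write (A6) and (B1) as fourfold sums over coordinates. In (B1) their printed upper limit is $p+1$, although $Z$ has order $p+2$; we read the sum as running over all entries of $Z$. This concerns only the statement about $\bb$ in Corollary~\ref{corparts}.

Estimation of the information uses
\begin{equation}
\sup_{t\in\mathcal B_\Delta}\frac1N\sum_{k=1}^N
\|l_c'(t|\bm y_k)\,l_c'(t|\bm y_k)^\top-U_kU_k^\top\|_F=O_p(\delta_N).\tag{G1}
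\end{equation}
We do not use KKD's bound (A5) on $\tr G^{-1}$, their eightfold moment sums (A7), (B2) and (B3), or their lower bound (G2) on the first diagonal entry of $G$.

\section{Proofs}\label{proofs}

Let $\bar U=N^{-1}\sum_kU_k$. By (A1) and (A3),
\begin{equation}\label{basic}
N\,\E\|\bar U\|^2=\tr J=O(p),\qquad
\E\|\hat H_N(\bt)-H\|_F^2=O(p^2/N),\qquad b_N\le e_1^\top He_1=O(1).
\end{equation}
The last two bounds and (A2) give, for every $\Delta$,
\begin{equation}\label{hess}
\sup_{t\in\mathcal B_\Delta}\|\hat H_N(t)-H\|=O_p(\delta_N).
\end{equation}

\subsection{Proof of Theorem~\ref{cons}}

The growth condition says that $\delta_N=o(b_N)$. In particular, $r_N\le\delta_N\to0$. Fix $\Delta$. By \eqref{hess}, with probability tending to one, $\hat H_N(t)\succeq (b_N/2)I$ throughout $\mathcal B_\Delta$. On that event $l_{c,N}$ is strictly concave on the ball, and for $\|u\|=\Delta r_N$ Taylor's theorem gives
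\[
\frac{l_{c,N}(\bt+u)-l_{c,N}(\bt)}{N}\le \bar U^\top u-\frac{b_N}{4}\|u\|^2
\le\|u\|\Bigl(\|\bar U\|-\frac\Delta4\sqrt{p/N}\Bigr).
\]
By \eqref{basic} and Markov's inequality, the last factor is negative with probability at least $1-C/\Delta^2$, where $C$ does not depend on $\Delta$ or $N$.

When both events occur, the maximum over $\mathcal B_\Delta$ is attained in the interior, at the only root of $l_{c,N}'$ in the ball. Let $\hbt$ be the root nearest to $\bt$, a choice that does not involve $\Delta$. It exists and lies in $\mathcal B_\Delta$ with probability at least $1-C/\Delta^2-o(1)$. Since $\Delta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{main}}

Put
\[
\Gamma=V^{-1/2}L,\qquad T=\sqrt N\,\Gamma(\hbt-\bt),\qquad
S=\sqrt N\,\Gamma H^{-1}\bar U=N^{-1/2}\sum_{k=1}^N\xi_k .
\]
Since $\Gamma G^{-1}\Gamma^\top=I_q$, we have $\|\Gamma\|^2\le\|G\|=O(1)$ by (A4). Condition \eqref{R} says that $\delta_N/b_N^2=o(1/p)$. As $b_N=O(1)$, it follows that $\delta_N=o(b_N)$, so Theorem~\ref{cons} applies.

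\medskip\noindent\emph{Step 1: Linearization.}
The score equation reads $\bar U=\tilde H(\hbt-\bt)$, where
\[
\tilde H=\int_0^1\hat H_N\bigl(\bt+u(\hbt-\bt)\bigr)\,du .
\]
Let $K$ be either $\tilde H$ or $\hat H$. Theorem~\ref{cons} and \eqref{hess} give $\|K-H\|=O_p(\delta_N)=o_p(b_N)$. Hence $K\succeq(b_N/2)I$ with probability tending to one, and
\begin{equation}\label{inv}
\|K^{-1}-H^{-1}\|=\|K^{-1}(H-K)H^{-1}\|=O_p(\delta_N/b_N^2)=o_p(1/p).
\end{equation}
Because $\sqrt N\|\bar U\|=O_p(\sqrt p)$ by \eqref{basic},
\begin{equation}\label{lin}
\|T-S\|=\|\Gamma(\tilde H^{-1}-H^{-1})\sqrt N\,\bar U\|=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 2: The normal limit.}
For $x\in\R^q$, let $h(x)=(\|x\|^2-q)/\sqrt{2q}$ in case (i), and $h(x)=x$ in case (ii). We must show that $h(T)\cond\normal(0,1)$.

Let $\zeta_1,\dots,\zeta_N$ be independent $\normal(0,I_q)$ vectors, independent of the data, and let $S^*=N^{-1/2}\sum_k\zeta_k$. Then $h(S^*)\cond\normal(0,1)$. In case (i) this is the classical central limit theorem for $\chi^2_q$, and in case (ii) it is exact. It therefore suffices to prove that
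\[
\E\psi(T)-\E\psi(S^*)\to0,\qquad \psi=F\circ h,
\]
for every smooth $F:\R\to\R$ supported in a bounded interval $[-m,m]$.

We claim that the first and third derivatives of $\psi$ along any unit vector $v$ are bounded by a constant $C_F$ depending only on $F$. This is clear in case (ii). In case (i), the derivatives of $h$ along $v$ are $h'=\sqrt{2/q}\;x^\top v$, $h''=\sqrt{2/q}$ and $h'''=0$, so
\[
\psi'=F'(h)\,h',\qquad \psi'''=F'''(h)\,(h')^3+3F''(h)\,h'h''.
\]
Both vanish where $|h|>m$. Elsewhere $\|x\|^2\le q+m\sqrt{2q}$, and so $(h')^2\le2\|x\|^2/q\le2+3m$. This proves the claim.

In particular, $\psi$ is bounded and Lipschitz uniformly in $N$, and \eqref{lin} gives $\E\psi(T)-\E\psi(S)\to0$. To compare $S$ with $S^*$, follow Lindeberg and put $W_k=N^{-1/2}(\sum_{j<k}\xi_j+\sum_{j>k}\zeta_j)$, so that
\[
\psi(S)-\psi(S^*)=\sum_{k=1}^N\bigl\{\psi(W_k+N^{-1/2}\xi_k)-\psi(W_k+N^{-1/2}\zeta_k)\bigr\}.
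\]
Expand both terms to second order about $W_k$. The vectors $\xi_k$ and $\zeta_k$ are independent of $W_k$ and have the same mean and covariance, so the two Taylor polynomials have the same expectation. Only the remainders are left, and by \eqref{M},
\[
|\E\psi(S)-\E\psi(S^*)|\le\frac{C_F}{6\sqrt N}\bigl(\E\|\xi_1\|^3+\E\|\zeta_1\|^3\bigr)
\le C_F\Bigl(\frac{q\,\E\|\xi_1\|^4}{N}\Bigr)^{1/2}\to0 .
\]
The second inequality uses the Cauchy--Schwarz bound $\E\|Y\|^3\le(q\,\E\|Y\|^4)^{1/2}$ for $Y=\xi_1$ and $Y=\zeta_1$, together with $\E\|\zeta_1\|^4=q(q+2)\le3q^2\le3\,\E\|\xi_1\|^4$. This proves (i) and (ii).

\medskip\noindent\emph{Step 3: Estimated information.}
Assume (G1), and write
\[
M=V^{-1/2}\hat VV^{-1/2}=(P+D)(P+D)^\top,
\]
where $P=\Gamma H^{-1}\hat J^{1/2}$ and $D=\Gamma(\hat H^{-1}-H^{-1})\hat J^{1/2}$. By (G1) and Theorem~\ref{cons}, $\|\hat J-\hat J_N(\bt)\|=O_p(\delta_N)$. Now
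\[
PP^\top-I_q=\frac1N\sum_{k=1}^N(\xi_k\xi_k^\top-I_q)+\Gamma H^{-1}\{\hat J-\hat J_N(\bt)\}H^{-1}\Gamma^\top .
\]
The first term has expected squared Frobenius norm at most $\E\|\xi_1\|^4/N=o(1/q)$. The second has norm $O_p(\delta_N/b_N^2)=o_p(1/p)$. Since $q\le p+2$, we get $\|PP^\top-I_q\|=o_p(q^{-1/2})$, and hence $\|P\|=O_p(1)$.

Next, $\|\hat J\|\le\tr\hat J_N(\bt)+O_p(\delta_N)=O_p(p)$ by \eqref{basic}, so \eqref{inv} gives $\|D\|=o_p(p^{-1/2})$. Therefore
\[
\|M-I_q\|\le\|PP^\top-I_q\|+2\|P\|\|D\|+\|D\|^2=o_p(q^{-1/2}).
\]
Thus $M$ is invertible with probability tending to one, and $\|M^{-1}-I_q\|=o_p(q^{-1/2})$.

In case (i), replacing $V$ by $\hat V$ changes the quadratic form from $\|T\|^2$ to $T^\top M^{-1}T$. By \eqref{lin} and $\E\|S\|^2=q$, we have $\|T\|^2=O_p(q)$, so the change is $o_p(\sqrt q)$. In case (ii), the statistic is multiplied by $M^{-1/2}=1+o_p(1)$. Slutsky's lemma completes the proof. \qed

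\subsection{Proof of Corollaries~\ref{cortheta} and~\ref{corparts}}\label{corproofs}

We first check that \eqref{KKDrate} implies \eqref{R}. By the Cauchy--Schwarz inequality, (A1) and (A4),
\[
\tr H=\tr(J^{1/2}\cdot J^{-1/2}H)\le(\tr J)^{1/2}(\tr G)^{1/2}=O(\sqrt p).
\]
Jensen's inequality for the eigenvalues of $H$ gives $a_N=\tr H^{-2}\ge(p+2)^3/(\tr H)^2$, so $p=O(a_N^{1/2})$. Also $b_N^{-1}\le a_N^{1/2}$. Hence $p/b_N=O(a_N)$, and \eqref{R} follows from \eqref{KKDrate}.

It remains to verify \eqref{M}, using $\|\xi_1\|^2=U_1^\top H^{-1}L^\top V^{-1}LH^{-1}U_1$:
\[
\begin{array}{c|c|c|c|c}
L&q&V&\|\xi_1\|^2&\text{\eqref{M} follows from}\\ \hline
I_{p+2}&p+2&G^{-1}&U_1^\top J^{-1}U_1&\text{(A6)}\\
L_\beta&p+1&G_{22}^{(-1)}&U_1^\top ZU_1&\text{(B1)}\\
e_1^\top&1&G_{11}^{(-1)}&(e_1^\top H^{-1}U_1)^2/G_{11}^{(-1)}&\text{(E1)}
\end{array}
\]
In the first row $\hat V^{-1}=\hat G$. In the other two, $\hat V$ equals $\hat G_{22}^{(-1)}$ and $\hat G_{11}^{(-1)}$, respectively. Theorem~\ref{main} now gives every assertion. \qed

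\begin{thebibliography}{99}

\bibitem[Bentkus(2003)]{B03}
Bentkus, V. (2003). On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference} \textbf{113}, 385--402.

\bibitem[Besag(1975)]{B75}
Besag, J. (1975). Statistical analysis of non-lattice data. \emph{The Statistician} \textbf{24}, 179--195.

\bibitem[Fan and Peng(2004)]{FP04}
Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. \emph{Ann. Statist.} \textbf{32}, 928--961.

\bibitem[Fang and Koike(2020)]{FK20}
Fang, X. and Koike, Y. (2020). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339.

\bibitem[Kim, Kaiser and Dai(2024)]{KKD24}
Kim, S., Kaiser, M. and Dai, X. (2024). Generalized linear models with spatial dependence and a functional covariate. arXiv:2402.13472.

\bibitem[Lindeberg(1922)]{L22}
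Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} \textbf{15}, 211--225.

\bibitem[M\"uller and Stadtm\"uller(2005)]{MS05}
M\"uller, H.-G. and Stadtm\"uller, U. (2005). Generalized functional linear models. \emph{Ann. Statist.} \textbf{33}, 774--805.

\bibitem[Naumov et al.(2026)]{NSSU26}
Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

\bibitem[Peng and Schick(2018)]{PS18}
Peng, H. and Schick, A. (2018). Asymptotic normality of quadratic forms with random vectors of increasing dimension. \emph{J. Multivariate Anal.} \textbf{164}, 22--39.

\bibitem[Portnoy(1988)]{P88}
Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} \textbf{16}, 356--366.

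\bibitem[Pouzo(2015)]{P15}
Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. \emph{Electron. J. Stat.} \textbf{9}. arXiv:1411.2701.

\bibitem[Wang(2011)]{W11}
Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Ann. Statist.} \textbf{39}, 389--417.

\bibitem[Xu, Zhang and Wu(2014)]{XZW14}
Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\end{thebibliography}

\end{document}
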